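# Limits of Resplitting in Conformal Threshold Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Split conformal prediction controls coverage on average over data sets, whereas a user experiences the coverage given one data set. The debiased conformal threshold ridge regression (DeCThRR) algorithm of Wu et al. draws a new split for every test point. We ask how much this can add to its marginal guarantee at level $1-\alpha$. Suppose that the $n$ observations are i.i.d., the scores are continuous, and the calibration fraction tends to $\pi\in(0,1)$. For every fitting algorithm, stable or not, the variance of the data-conditional coverage is at most $\{M(\pi)+o(1)\}\alpha(1-\alpha)/n$, where $M(\pi)=\max_{j\ge1}j(1-\pi)^{j-1}$. For $\pi\ge1/2$, this is the variance obtained by calibrating on all $n$ observations. We construct linear models in which DeCThRR exceeds that benchmark for every $\pi<1/2$, and models in which it comes within a factor $1-\alpha$ of the bound. We also show that resplitting leaves the worst-case exponent of the undercoverage probability unchanged. The examples use a very large ridge parameter and have inconsistent fits.

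*Key words and phrases:* Conformal prediction, Hoeffding decomposition, Lower bound, Sample splitting, Threshold ridge regression, Training-conditional coverage

## 1. Introduction

A prediction method is usually fitted to one data set and then applied many times. Its long-run coverage is therefore a random quantity, determined by that data set. Conformal prediction (Vovk et al., 2005; Lei et al., 2018) controls the mean of this quantity. Its fluctuations matter most when data are scarce, as they often are in high-dimensional regression.

For a single split with $m$ calibration points, the data-conditional coverage has a beta distribution with variance about $\alpha(1-\alpha)/m$ (Vovk, 2012). The training points do nothing to reduce this variance. Methods that reuse data are harder to control. Bian and Barber (2023) showed that full conformal prediction and the jackknife+ have no useful training-conditional guarantee for general algorithms. Their guarantee for CV+ is at level $1-2\alpha$ and is governed by the size of one fold. Liang and Barber (2025) obtained guarantees under algorithmic stability.

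The literature on cross-validation has a similar divide. Blum et al. (1999) showed that averaging over folds never increases the moments of the hold-out error. Full-sample accuracy is known under stability (Kale et al., 2011; Bayle et al., 2020), while for some algorithms the gain is at most a constant factor (Nachum et al., 2025). Nadeau and Bengio (2003) proposed approximating the correlation between two random splits by the fraction of data held out. To our knowledge, the worst-case gain from averaging over all splits has not been determined for either hold-out error or conformal coverage.

This question arises from Wu et al. (in press). Their Algorithms 1 and 2 place the random split *inside* the loop over test points. Their Theorem 1 gives marginal coverage for all tuning parameters, which is also what one fixed split gives. We take the algorithms as written and ask how far that theorem can be strengthened. For i.i.d. data, continuous scores and $m/n\to\pi\in(0,1)$, the answer has three parts.

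1. If $\pi\ge1/2$, the variance of the coverage is asymptotically at most $\alpha(1-\alpha)/n$ for every fitting algorithm. With equal training and calibration sets, resplitting thus removes at least half of the variance, without any stability assumption.
2. The threshold $1/2$ is sharp at every level $\alpha$. Below it, the worst-case variance is between $(1-\alpha)M(\pi)$ and $M(\pi)$ times this benchmark, and is strictly larger than the benchmark.
3. For every $\pi$, the worst-case probability of undercovering by much more than $n^{-1/2}$ has the same exponent as for a single split.

All our lower bounds are realized by DeCThRR in correctly specified linear models. The reason is that, with suitable covariates and tuning, threshold ridge regression can imitate any symmetric scoring rule on a finite space.

Section 2 fixes the notation, and Section 3 states the results. Section 4 evaluates the constants, and Section 5 discusses what remains open. Complete proofs follow in the Supplementary Materials.

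## 2. Preliminaries

### 2.1 Conformal Prediction with Resplitting

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$. Write $m=n_{\rm cal}$ and $t=n_{\rm train}=n-m\ge1$. Fix $\alpha\in(0,1)$ and put

$$k=\lceil(1-\alpha)(m+1)\rceil,\qquad \rho=\frac{k}{m+1},\qquad v=\rho(1-\rho).$$

We assume $k\le m$, so that the intervals are nontrivial.

For a calibration set $S\subset\{1,\dots,n\}$ of size $m$, let $R_S(\cdot)$ be any measurable score function built from the training data $Z_{S^c}$. The usual choice is $R_S(x,y)=|y-\widehat\mu_S(x)|$. The set $\widehat C_S(x)$ contains those $y$ for which $R_S(x,y)$ is at most the $k$th smallest of $R_S(Z_i)$, $i\in S$. We use two assumptions.

**C1** The observations and the test points are i.i.d. with law $P$.

**C2** For each $S$, given $Z_{S^c}$, the score $R_S(Z_{\rm new})$ has a continuous distribution function $F_S$.

Let $c_S=\mathbb P\{Y_{\rm new}\in\widehat C_S(X_{\rm new})\mid Z_1,\dots,Z_n\}$. Given $Z_{S^c}$, the variables $F_S(R_S(Z_i))$, $i\in S$, are i.i.d. uniform, and $c_S$ is their $k$th order statistic. This gives the following known fact.

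**Proposition 1** (Vovk, 2012)**.** *Under C1 and C2, $c_S$ has the ${\rm Beta}(k,m+1-k)$ law, with mean $\rho$ and variance $v/(m+2)$.*

When $S$ is redrawn uniformly for every test point, the fraction of test points covered converges almost surely to

$$\bar c=\binom nm^{-1}\sum_{|S|=m}c_S .$$

We call $\bar c$ the *realized coverage*. Its mean is $\rho$. Resplitting does not change the law of any single interval, so it has no cost in width.

Our benchmark is $\alpha(1-\alpha)/n$. By Proposition 1, this is the asymptotic variance when the score is given in advance and all $n$ observations are used for calibration.

### 2.2 Threshold Ridge Regression

Let $\mathbf X=\mathbf O\boldsymbol\Lambda\mathbf Q^\top$ be the thin singular value decomposition of the $t\times p$ training design. For $h,a>0$, set

$$\widehat\theta=(\mathbf X^\top\mathbf X+h\mathbf I)^{-1}\mathbf X^\top\mathbf Y,\qquad \widetilde\theta_j=\widehat\theta_j\mathbf 1\{|\widehat\theta_j|>a\}.$$

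DeCThRR uses the absolute residual from the centre

$$\widehat\mu_S(x)=x^\top\widetilde\theta+\widehat b(x),\qquad \widehat b(x)=h\,x^\top\mathbf Q(\boldsymbol\Lambda^2+h\mathbf I)^{-1}\mathbf Q^\top\widetilde\theta .$$

A *ridge instance* is DeCThRR with deterministic $h$ and $a$, applied to i.i.d. data from $Y=X^\top\beta+\xi$. Here $X$ has finite support, and $\xi$ is uniform on $(-1/4,1/4)$ and independent of $X$. Every ridge instance satisfies C1, C2 and Assumptions A1–A3 of Wu et al.

## 3. The Gain from Resplitting

### 3.1 Two Tools

The first tool is an exact bound for averaging over splits. Consider families $\phi=(\phi_S)$ of square-integrable functions $\phi_S(z)=\phi_S(z;Z_{S^c})$ that satisfy $\int\phi_S(z)\,dP(z)=0$ almost surely. Write ${\rm ave}$ for a uniform average, and define

$$\langle\phi,\psi\rangle=\operatorname*{ave}_S\,\mathbb E\,\phi_S(Z_{\rm new})\psi_S(Z_{\rm new}),\qquad \mathcal A\phi=\operatorname*{ave}_S\frac1m\sum_{i\in S}\phi_S(Z_i).$$

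Let $\|\phi\|^2=\langle\phi,\phi\rangle$, and put

$$\kappa_j=\binom t{j-1}\Big/\binom nj,\qquad \kappa=\max_{1\le j\le t+1}\kappa_j .$$

**Proposition 2.** *Under C1, every such family satisfies $\mathbb E(\mathcal A\phi)^2\le\kappa\|\phi\|^2$. For all $n$ and $m$, equality holds for some $P$ and some $\phi\ne0$.*

If $\phi_S$ is a loss minus its conditional mean, then $\mathcal A\phi$ is the error of leave-$m$-out cross-validation in estimating the average risk of the fitted predictors. One split has mean squared error $\|\phi\|^2/m$. Hence $m\kappa$ is the exact worst-case ratio of the two mean squared errors, over all algorithms and square-integrable losses.

Direct calculation shows that $\kappa_{j+1}\le\kappa_j$ if and only if $jm\ge t+1$. The maximum is therefore attained at $j=\lceil(t+1)/m\rceil$. In particular, $\kappa=1/n$ if $m>t$, and $\kappa=1/(n-1)$ if $m=t$. If $m/n\to\pi\in(0,1)$, the maximizer stays bounded, and

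$$n\kappa_j\to j(1-\pi)^{j-1},\qquad n\kappa\to M(\pi)=\max_{j\ge1}j(1-\pi)^{j-1}. \tag{3.1}$$

The second tool turns abstract examples into ridge instances. A *counting rule* acts on i.i.d. observations $(W_i,\xi_i)$. The type $W_i$ lies in a finite set $\mathcal W$, and $\xi_i$ is independent of $W_i$ and uniform on $(-1/4,1/4)$. The score is

$$R_S(w,\xi)=s_S(w)+\xi,\qquad s_S(w)=\sum_{T\subset S^c,\ |T|=d}u(w;W_T),$$

where $1\le d\le t$ and $u$ is symmetric in its last $d$ arguments. Taking $d=t$ allows any symmetric dependence on the training types.

**Proposition 3.** *For every counting rule and every $\gamma\in(0,1)$, some ridge instance can be coupled with the rule so that, with probability at least $1-\gamma$,*

$$\max_S|c_S^{\rm ridge}-c_S^{\rm rule}|\le\gamma .$$

*If $d$ is fixed and $|\mathcal W|$, $\max|u|$ and $1/\gamma$ are polynomially bounded in $n$, then so is the dimension $p$.*

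### 3.2 Theoretical Properties

We begin with the improvement that is always available.

**Theorem 1.** *Under C1 and C2,*

$$\sqrt{{\rm Var}(\bar c)}\le\sqrt{\kappa v}+v^{1/4}m^{-3/4}.$$

*If $m/n\to\pi\in(0,1)$, then, uniformly over distributions and fitting algorithms,*

$${\rm Var}(\bar c)\le\{M(\pi)+o(1)\}\frac{\alpha(1-\alpha)}n .$$

The next result limits any further improvement, even for DeCThRR.

**Theorem 2.** *Let $m/n\to\pi\in(0,1)$. Fix an integer $j\ge2$ and $\lambda\in(0,\alpha]$. There are ridge instances, with $p$ polynomially bounded in $n$, that have the following properties.*

*(a) The realized coverage satisfies*

$$\liminf_{n\to\infty}\frac{n\,{\rm Var}(\bar c)}{\alpha(1-\alpha)}\ge1+\frac\lambda\alpha\Big\{(1-\lambda)\,j(1-\pi)^{j-1}-1\Big\}. \tag{3.2}$$

*The same bound holds if the splits are drawn from any other data-independent law on the subsets of size $m$.*

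*(b) If $m=t$, $j=2$ and $\lambda=\alpha$, then for any split $S$,*

$$\liminf_{n\to\infty}\frac{{\rm Var}\{(c_S+c_{S^c})/2\}}{{\rm Var}(c_S)}\ge1-\alpha .$$

Part (b) shows that exchanging the two halves of one split is no substitute for resplitting. Exchanging may remove at most a fraction $\alpha$ of the variance, whereas resplitting asymptotically removes at least half.

Let $\mathcal V_n$ be the supremum of $n\,{\rm Var}(\bar c)/\{\alpha(1-\alpha)\}$. It may be taken either over ridge instances or over all procedures and laws satisfying C1 and C2.

**Corollary 1.** *Let $m/n\to\pi\in(0,1)$. If $\pi\ge1/2$, then $\mathcal V_n\to1$. If $\pi<1/2$, then $\liminf\mathcal V_n>1$ and*

$$(1-\alpha)M(\pi)\le\liminf\mathcal V_n\le\limsup\mathcal V_n\le M(\pi).$$

*In particular, $M(\pi)$ is the smallest constant that is valid for all $\alpha$.*

The upper bounds come from Theorem 1, since $M(\pi)=1$ for $\pi\ge1/2$. Letting $\lambda\downarrow0$ in (3.2) gives $\liminf\mathcal V_n\ge1$. For $\pi<1/2$, the choice $j=2$ with small $\lambda$ makes this inequality strict. The maximizing $j$ with $\lambda=\alpha$ gives $(1-\alpha)M(\pi)$.

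One might hope that the effective sample size also rises from $m$ to $n$ in tail bounds. It does not. Write ${\rm kl}(x,y)=x\log(x/y)+(1-x)\log\{(1-x)/(1-y)\}$.

**Theorem 3.** *(a) Under C1 and C2, for $0<\varepsilon<1-\alpha$,*

$$\mathbb P(\bar c\le1-\alpha-\varepsilon)\le\exp\{1-m\,{\rm kl}(\alpha,\alpha+\varepsilon)\}.$$

*(b) Suppose that $m/n\to\pi\in(0,1)$, $\sqrt n\,\varepsilon_n\to\infty$ and $\limsup\varepsilon_n<1-\alpha$. Then*

$$\sup\mathbb P(\bar c\le1-\alpha-\varepsilon_n)=\exp\big[-\{1+o(1)\}\,m\,{\rm kl}(\alpha,\alpha+\varepsilon_n)\big],$$

*where the supremum is over ridge instances of any dimension.*

Part (a) is a routine consequence of the single-split bound. The substance is part (b), which covers both moderate and large deviations.

The fitted centres in our examples are inconsistent. Theorem 1 of Wu et al. covers such fits, but the conclusion of their Theorem 4 implies a consistent centre. For completeness we record what happens in that case. The result parallels the central limit theorems for stable cross-validation (Bayle et al., 2020).

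**Theorem 4.** *Assume C1 and $Y=\mu(X)+\xi$, where $\xi$ is independent of $X$ and has a fixed continuous law. Use absolute residual scores, and suppose that $\widehat\mu_S(X_{\rm new})-\mu(X_{\rm new})\to0$ in probability for a uniformly drawn $S$. If $m/n\to\pi\in(0,1)$, then*

$$\sqrt n\,\{\bar c-(1-\alpha)\}\Rightarrow N\{0,\alpha(1-\alpha)\}.$$

## 4. Numerical Illustration

Table 1 evaluates the limiting constants. Wu et al. use $\pi=1/2$ in their experiments, which is the smallest fraction that guarantees the benchmark. Bounds on width tend to favour smaller fractions (Le Bars and Humbert, 2025).

Table 1: Limiting variance in units of $\alpha(1-\alpha)/n$. The bounds are rounded outwards.

| Calibration fraction $\pi$ | 1/2 | 2/5 | 1/3 | 1/4 | 1/5 | 1/10 |
|---|---|---|---|---|---|---|
| Single split | 2 | 2.5 | 3 | 4 | 5 | 10 |
| Resplitting, upper bound $M(\pi)$ | 1 | 1.20 | 1.34 | 1.69 | 2.05 | 3.88 |
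| Resplitting, lower bound (3.2), $\alpha=0.1$ | 1 | 1.08 | 1.20 | 1.51 | 1.84 | 3.48 |

The ratio of the upper bound to the single-split variance is $\pi M(\pi)$. It equals $1/2$ at $\pi=1/2$ and tends to $1/e$ as $\pi\downarrow0$.

Most of the gain requires only a few fits. Suppose that $B$ independent uniform splits are drawn once, and each test point is assigned to one of them at random. By the law of total variance, the realized coverage then has variance

$${\rm Var}(\bar c)+\frac1B\Big\{\frac v{m+2}-{\rm Var}(\bar c)\Big\}.$$

## 5. Conclusion

For i.i.d. data and continuous scores, the marginal guarantee of Wu et al. can be strengthened to a variance bound on the realized coverage. Uniformly over models and tuning parameters, the full-sample variance is guaranteed asymptotically if and only if at least half of the data are used for calibration. The tail exponent cannot be strengthened at any fixed calibration fraction.

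Three gaps remain. For fixed $\alpha$ and $\pi<1/2$, our bounds determine the worst-case constant only up to a factor $1-\alpha$. The remainder in Theorem 1 has relative order $m^{-1/4}$, so that bound is informative only for fairly large calibration sets. Finally, our examples choose $h$ and $a$ adversarially. The upper bounds cover tuning by cross-validation on the training set, but we do not know whether the lower bounds can be reached with such tuning.

## Supplementary Materials

### S1 Proof of Proposition 2

We use the Hoeffding decomposition (Hoeffding, 1948; Efron and Stein, 1981). Every square-integrable $H(Z_1,\dots,Z_n)$ is an orthogonal sum $\sum_TH_T(Z_T)$ over $T\subset\{1,\dots,n\}$, where $H_T$ integrates to zero in each of its arguments. The Cauchy–Schwarz step below is in the spirit of the variance drop lemma of Madiman and Barron (2007).

For $i\in S$, put $H_{S,i}=\sum_{T:\,T\cap S=\{i\}}H_T$. We claim that

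$$\mathbb E\{\phi_S(Z_i)H\}=\mathbb E\{\phi_S(Z_i)H_{S,i}\}. \tag{S.1}$$

If $i\notin T$, then $\mathbb E\{\phi_S(Z_i)H_T\}=0$ by integrating over $Z_i$. If $T$ contains another index $l\in S$, the expectation vanishes by integrating over $Z_l$. This proves (S.1).

Draw $S$ uniformly, and then $i$ uniformly from $S$. A fixed set $T$ of size $j\ge1$ meets $S$ in exactly one point with probability $m\binom t{j-1}/\binom nj$. Hence $\mathbb P(T\cap S=\{i\})=\kappa_j$, which is zero for $j>t+1$. By orthogonality,

$$\operatorname*{ave}_{S,i}\mathbb EH_{S,i}^2=\sum_{T\ne\emptyset}\kappa_{|T|}\,\mathbb EH_T^2\le\kappa\,\mathbb EH^2 .$$

Averaging (S.1) and applying Cauchy–Schwarz gives $\mathbb E(H\mathcal A\phi)\le\|\phi\|(\kappa\,\mathbb EH^2)^{1/2}$. The choice $H=\mathcal A\phi$ proves the inequality.

For equality, let $g\ne0$ be a symmetric square-integrable function of $j\le t+1$ observations that integrates to zero in each argument. A product of $j$ centred signs is an example. Put

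$$\psi_S(z)=\sum_{T\subset S^c,\ |T|=j-1}g(z,Z_T),\qquad H=\sum_{|T|=j}g(Z_T),$$

and call $\psi$ a *pure family of order $j$*. Then $H_{S,i}=\psi_S(Z_i)$, $\mathcal A\psi=\kappa_jH$ and $\|\psi\|^2=\kappa_j\mathbb EH^2$. Thus $\mathbb E(\mathcal A\psi)^2=\kappa_j\|\psi\|^2$, and the maximizing $j$ gives equality. ∎

We record one consequence. For these $\psi$ and $H$, (S.1) gives $\mathbb E(H\mathcal A\phi)=\langle\phi,\psi\rangle$ for every $\phi$. The functions $H$ of different orders are orthogonal. For pure families $\psi^{(j)}$ of distinct orders $j$, Bessel's inequality therefore gives

$$\mathbb E(\mathcal A\phi)^2\ge\sum_j\kappa_j\frac{\langle\phi,\psi^{(j)}\rangle^2}{\|\psi^{(j)}\|^2}. \tag{S.2}$$

### S2 Proofs of Theorems 1 and 4

We need a mean-square form of Bahadur's approximation. Such results go back to Duttweiler (1973), and we include a short proof.

**Lemma 1.** *Let $U_1,\dots,U_m$ be i.i.d. uniform on $(0,1)$, and put $D=m^{-1}\sum_i[\mathbf 1\{U_i>\rho\}-(1-\rho)]$. Then $\mathbb E(U_{(k)}-\rho-D)^2\le v^{1/2}m^{-3/2}$.*

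*Proof.* Let $f$ be the density of $U_{(k)}$. The derivative of $\mathbb E(U_{(k)}\mid U_1=x)$ is the probability that exactly $k-1$ of the other variables lie below $x$. This probability equals $f(x)/m$. By symmetry,

$$\begin{aligned}{\rm Cov}(U_{(k)},D)&={\rm Cov}(U_{(k)},\mathbf 1\{U_1>\rho\})\\&=\frac1m\int_0^1f(x)\{\min(x,\rho)-x\rho\}\,dx=\frac1m\Big(v-\frac12\mathbb E|U_{(k)}-\rho|\Big).\end{aligned}$$

Since ${\rm Var}(U_{(k)})=v/(m+2)$ and ${\rm Var}(D)=v/m$,

$$\mathbb E(U_{(k)}-\rho-D)^2=\frac v{m+2}-\frac vm+\frac{\mathbb E|U_{(k)}-\rho|}m\le\frac1m\sqrt{\frac vm}.\qquad∎$$

*Proof of Theorem 1.* From now on, let

$$I_S(z)=\mathbf 1\{F_S(R_S(z))>\rho\},\qquad\phi_S=I_S-(1-\rho).$$

By C2, this family is centred and $\|\phi\|^2=v$. Apply Lemma 1 to each $S$, conditionally on $Z_{S^c}$, and average using Minkowski's inequality. This gives

$$\{\mathbb E(\bar c-\rho-\mathcal A\phi)^2\}^{1/2}\le v^{1/4}m^{-3/4}. \tag{S.3}$$

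Proposition 2 and (3.1) finish the proof. ∎

*Proof of Theorem 4.* Assumption C2 holds because $\xi$ is continuous and independent of $X$. Let $F$ be the distribution function of $|\xi|$, which is uniformly continuous. For every $\delta>0$,

$$\sup_x|F_S(x)-F(x)|\le\mathbb P\{|\widehat\mu_S-\mu|(X_{\rm new})>\delta\mid Z_{S^c}\}+\sup_x\{F(x+\delta)-F(x)\}.$$

Hence $F_S(R_S(Z_{\rm new}))-F(|\xi_{\rm new}|)\to0$ in probability.

Put $\phi^0_S(x,y)=\mathbf 1\{F(|y-\mu(x)|)>1-\alpha\}-\alpha$. Since $F(|\xi|)$ is uniform and $\rho\to1-\alpha$, we have $\|\phi-\phi^0\|\to0$. Proposition 2 and (S.3) give $\bar c-\rho=\mathcal A\phi^0+o_p(n^{-1/2})$. Now $\mathcal A\phi^0$ is the average of $n$ independent centred Bernoulli$(\alpha)$ variables, and $\rho-(1-\alpha)=O(1/n)$. The central limit theorem applies. ∎

### S3 Proof of Proposition 3

*The instance.* Let $K=\lceil2n^2/\gamma\rceil$. Give every observation an independent label $J$, uniform on $\{1,\dots,K\}$. Write $\omega=(W,J)\in\Omega=\mathcal W\times\{1,\dots,K\}$. For a $d$-element set $B\subset\Omega$, let $u(w;B)$ denote $u$ evaluated at the types of the elements of $B$. Let $p_1$ be the number of such sets, and put

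$$\bar u=\max(1,\max|u|),\qquad\delta=\frac{\gamma}{64\,p_1t\bar u^2}.$$

The covariate vector $x(\omega)$ has two blocks:

$$x_B(\omega)=\mathbf 1\{\omega\in B\}-\delta\,u(W;B)\quad(B\subset\Omega,\ |B|=d),$$

$$x_{i,l}(\omega)=\tfrac14\mathbf 1\{J=i\}\quad(1\le i\le K,\ 1\le l\le L).$$

All entries are at most 2 in absolute value. We choose $L$ and then $h$ below.

Put $\mu_0=h/(d\delta)$. Let $\beta$ vanish on the first block and equal $4\mu_0/L$ on the second, so that $Y=\mu_0+\xi$. The threshold is $a=(d-1/2)/(d\delta)$. The ridge instance and the counting rule share the variables $(W_i,\xi_i)$.

The $n$ labels are distinct with probability at least $1-\gamma$. We work on this event, fix $S$, and put $\Omega_S=\{\omega_i:i\notin S\}$.

*The selected coordinates.* The design does not depend on $h$. As $h\to\infty$,

$$d\delta\,\widehat\theta=h(\mathbf X^\top\mathbf X+h\mathbf I)^{-1}\mathbf X^\top(\mathbf Y/\mu_0)\to\mathbf X^\top\mathbf 1 .$$

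The convergence is uniform, because there are finitely many designs and the noise is bounded. Take $h$ so large that the error in each coordinate is at most $\delta$, and that $\mu_0>p_1\bar u+1$.

Then $d\delta\,\widehat\theta_B$ is within $2t\bar u\delta<1/4$ of the integer $|B\cap\Omega_S|$. On the second block, the coordinates of $d\delta\,\widehat\theta$ are at most $1/4+\delta<1/2$ in absolute value. Thresholding therefore retains exactly the coordinates $B\subset\Omega_S$, and these satisfy $|\delta\widetilde\theta_B-1|\le2t\bar u\delta$. In particular, $\|\widetilde\theta\|\le2\sqrt{p_1}/\delta$.

*The prediction.* Call $\omega$ fresh if its label does not occur in the training set. For fresh $\omega$ and $x=x(\omega)$,

$$x^\top\widetilde\theta=-\sum_{B\subset\Omega_S}\delta\widetilde\theta_B\,u(W;B),\qquad |x^\top\widetilde\theta+s_S(W)|\le2p_1t\bar u^2\delta=\gamma/32 .$$

*The debiasing term.* The second block gives $\mathbf X\mathbf X^\top\succeq(L/16)\mathbf I$. For fresh $\omega$, only the first block contributes to $\mathbf Xx$, so $\|\mathbf Xx\|\le4p_1\sqrt t$. Thus

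$$\|\mathbf Q^\top x\|=\|\boldsymbol\Lambda^{-1}\mathbf O^\top\mathbf Xx\|\le16p_1\sqrt{t/L},$$

$$|\widehat b(x)|\le\|\mathbf Q^\top x\|\,\|\widetilde\theta\|\le32p_1^{3/2}\delta^{-1}\sqrt{t/L}.$$

Let $L$ be the smallest integer that makes the last bound at most $\gamma/32$.

*The coverage.* At every fresh point the residual is positive, so the DeCThRR score is within $\gamma/16$ of $\mu_0+s_S(W)+\xi$. All calibration points are fresh. The two cut-offs therefore differ by $\mu_0$, up to an error of $\gamma/16$.

The two procedures can disagree at a fresh test point only if $s_S(W)+\xi$ is within $\gamma/8$ of the cut-off of the counting rule. Since $\xi$ has density at most 2, this has probability at most $\gamma/2$. A test point fails to be fresh with probability $t/K\le\gamma/2$. This proves the bound.

Finally, $p=p_1+KL$ and $p_1\le(|\mathcal W|K)^d$, which gives the claim about the dimension. ∎

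### S4 Proof of Theorem 2

By (S.2), we want the indicator $I_S$ to be close to a pure family of order $j$. We arrange this with sums in a cyclic group, a device that Bian and Barber (2023) used for full conformal prediction and the jackknife+.

*The rule.* Put

$$b=\frac{\alpha-\lambda}{1-\lambda},\qquad N=\Big\lceil\lambda^{-1}(1-b)^{j-1}\binom t{j-1}\Big\rceil .$$

Let $W=(V,G)$, where $V$ is Bernoulli$(b)$ and $G$ is independent of $V$ and uniform on the integers modulo $N$. Define

$$\chi(W_1,\dots,W_j)=\mathbf 1\{G_1+\dots+G_j\equiv0\}\prod_{i=1}^j(1-V_i).$$

Take $d=j-1$ and $u(W;W_T)=V+\chi(W,W_T)$. For a test type $W$, let

$$D_S=\sum_{T\subset S^c,\ |T|=j-1}\chi(W,W_T).$$

The integer $s_S(W)$ is positive on $\mathcal E=\{V=1\}\cup\{D_S\ge1\}$ and zero elsewhere. Since $|\xi|<1/4$, the event $\mathcal E$ is an upper level set of the score.

Let $t_0$ be the number of training points with $V_i=0$, and put $\lambda_S=\binom{t_0}{j-1}/N$. This variable is bounded and tends to $\lambda$ in probability. We have $\mathbb E(D_S\mid Z_{S^c})=(1-b)\lambda_S$. Hence, in probability,

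$$\mathbb P(\mathcal E\mid Z_{S^c})\le b+(1-b)\lambda_S\to b+(1-b)\lambda=\alpha .$$

The event $\{I_S=1\}$ is also an upper level set of the score, with conditional probability $1-\rho\to\alpha$. The two events are nested, so

$$\mathbb P(\mathcal E,\ I_S=0)=\mathbb E\{\mathbb P(\mathcal E\mid Z_{S^c})-(1-\rho)\}_+\to0. \tag{S.4}$$

*Two pure families.* The kernel $g=\chi-N^{-1}\prod_i(1-V_i)$ is symmetric and integrates to zero in each $G_i$. Its pure family is $\psi^{(j)}_S=D_S-(1-V)\lambda_S$. Also let $\psi^{(1)}_S=V-b$, which we omit if $b=0$. Then

$$\|\psi^{(1)}\|^2=b(1-b),\qquad\|\psi^{(j)}\|^2=\binom t{j-1}\frac{(1-b)^j}N\Big(1-\frac1N\Big)\to(1-b)\lambda .$$

In particular, $\mathbb ED_S^2$ is bounded. Both $V$ and $D_S$ vanish off $\mathcal E$. By (S.4) and Cauchy–Schwarz,

$$\mathbb E(I_SV)\to b,\qquad\mathbb E(I_SD_S)\to(1-b)\lambda,\qquad\mathbb E\{I_S(1-V)\lambda_S\}\to(\alpha-b)\lambda .$$

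It follows that

$$\langle\phi,\psi^{(1)}\rangle\to(1-\alpha)b,\qquad\langle\phi,\psi^{(j)}\rangle\to(1-\alpha)\lambda .$$

*Part (a).* Combine (S.2), (S.3) and (3.1), and use $1-b=(1-\alpha)/(1-\lambda)$. For the counting rule,

$$\begin{aligned}\liminf n\,{\rm Var}(\bar c)&\ge\frac{(1-\alpha)^2}{1-b}\{b+\lambda j(1-\pi)^{j-1}\}\\&=(1-\alpha)\{\alpha-\lambda+\lambda(1-\lambda)j(1-\pi)^{j-1}\}.\end{aligned}$$

This is (3.2). Now apply Proposition 3 with $\gamma=n^{-2}$. Each $c_S$ changes by $O(1/n)$ in $L^2$, so the bound passes to a ridge instance of polynomial dimension.

For another law on splits, the realized coverage is a weighted average $\tilde c$ of the $c_S$. DeCThRR treats its training points symmetrically, so averaging $\tilde c$ over all permutations of the data gives $\bar c$. Each permuted copy has the law of $\tilde c$. Jensen's inequality gives ${\rm Var}(\bar c)\le{\rm Var}(\tilde c)$.

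*Part (b).* Here $b=0$. Let

$$A=\frac1{2m}\Big\{\sum_{i\in S}\phi_S(Z_i)+\sum_{l\notin S}\phi_{S^c}(Z_l)\Big\},\qquad H=\sum_{i\in S,\ l\notin S}g(W_i,W_l).$$

Applying (S.1) to both $S$ and $S^c$ gives $\mathbb E(AH)=\langle\phi,\psi^{(2)}\rangle$. Also $\mathbb EH^2=m\|\psi^{(2)}\|^2$. By Cauchy–Schwarz, $\liminf m\,\mathbb EA^2\ge\alpha(1-\alpha)^2$.

By Lemma 1, $(c_S+c_{S^c})/2-\rho$ differs from $A$ by $o(m^{-1/2})$ in $L^2$. Since $m\,{\rm Var}(c_S)\to\alpha(1-\alpha)$, the claim follows for the counting rule. It passes to the ridge instance as in part (a). ∎

### S5 Proof of Theorem 3

*Part (a).* Put $\Psi(x)=m\,{\rm kl}(\alpha,\alpha+x)$ for $0\le x<1-\alpha$. Extend $\Psi$ by zero to the left and by $+\infty$ to the right, so that it is convex.

Let $B_S=1-\alpha-c_S$. The event $B_S>x$ requires at least $k\ge(1-\alpha)m$ of $m$ uniform variables to fall below $1-\alpha-x$. Chernoff's bound gives $\mathbb P(B_S>x)\le e^{-\Psi(x)}$ for all $x$.

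With $\sigma=\Psi'(\varepsilon)>0$, convexity gives $\Psi(x)\ge\Psi(\varepsilon)+\sigma(x-\varepsilon)$. Hence

$$\mathbb E(B_S-\varepsilon+1/\sigma)_+\le\int_{\varepsilon-1/\sigma}^\infty e^{-\Psi(x)}\,dx\le e^{1-\Psi(\varepsilon)}/\sigma .$$

By Jensen's inequality, the same bound holds with $1-\alpha-\bar c$ in place of $B_S$. Markov's inequality at level $1/\sigma$ proves (a).

*Part (b).* Only the lower bound remains. The idea is to screen so many irrelevant features that one of them occasionally looks good on the whole sample. Nearly every split then selects that feature and is misled by it.

Write $\varepsilon=\varepsilon_n$ and $\Delta={\rm kl}(\alpha,\alpha+\varepsilon)$. Pinsker's inequality gives $\Delta\ge2\varepsilon^2$, so $n\Delta\to\infty$. Fix a small $\delta\in(0,1)$, and put

$$r=1-\alpha-(1+\delta)\varepsilon,\qquad r_1=1-\alpha+\delta\varepsilon,\qquad r_2=1-\alpha+2\delta\varepsilon .$$

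For all small $\delta$ and large $n$, these numbers lie in a fixed compact subset of $(0,1)$.

Let $N=\lfloor e^{t\Delta}\rfloor$, and let $W\in\{0,1\}^N$ have independent Bernoulli$(r)$ coordinates. Call a coordinate *selected* if its mean over the training set is at least $1-\alpha$. If $l$ is the only selected coordinate, put $s_S(w)=1-w_l$. If none or several are selected, put $s_S=0$. This is a counting rule with $d=t$.

Let $\mathbb P_l$ be the law of the sample when coordinate $l$ has mean $r_1$ instead of $r$. The quantities $c_S$ and $\bar c$ remain the same functions of the data, defined with a test point from the original law.

Call a split *good* if $l$ is its only selected coordinate and at least $k$ of its calibration points have $l$th coordinate 1. On a good split, only points with $w_l=1$ are covered, so $c_S\le r$.

Each fixed split is good with $\mathbb P_l$-probability tending to one. Indeed, $\delta\varepsilon\sqrt n\to\infty$ and $k\le(1-\alpha)m+2$, so Chebyshev's inequality handles both requirements on coordinate $l$. Convexity gives ${\rm kl}(1-\alpha,r)\ge(1+\delta)\Delta$. By Chernoff's bound, some other coordinate is selected with probability at most $Ne^{-t(1+\delta)\Delta}\le e^{-\delta t\Delta}\to0$.

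To control the remaining splits, let $c'_S$ be the coverage for a test point from the altered law. The two test laws are at total variation distance $r_1-r$, so $c_S\le c_S'+r_1-r$. Since $\rho\le1-\alpha+1/m$,

$$(c_S-r)_+\le5\varepsilon\,\mathbf 1\{S\text{ is not good}\}+|c'_S-\rho|+1/m .$$

Proposition 1 applies to $c_S'$ under $\mathbb P_l$. Hence $\mathbb E_l(c_S-r)_+=o(\varepsilon)$, and averaging over $S$ gives $\mathbb E_l(\bar c-r)_+=o(\varepsilon)$.

Let $\mathcal E_l$ be the event on which all of the following hold:

- $\bar c\le r+\delta\varepsilon/2$;
- $l$ is the only coordinate selected by the first $t$ observations;
- the mean of coordinate $l$ over all $n$ observations is at most $r_2$.

These events are disjoint. The probability $\mathbb P_l(\mathcal E_l)$ does not depend on $l$ and tends to one.

The likelihood ratio increases with the sample mean of coordinate $l$. Therefore, on $\mathcal E_l$,

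$$\log\frac{d\mathbb P_l}{d\mathbb P}\le n\{{\rm kl}(r_2,r)-{\rm kl}(r_2,r_1)\}\le n\,{\rm kl}(r_2,r)\le(1+C\delta)n\Delta ,$$

where $C$ depends on neither $\delta$ nor $n$. For the last step, note that $\Delta={\rm kl}(1-\alpha,1-\alpha-\varepsilon)$. Both arguments of ${\rm kl}$ move by $O(\delta\varepsilon)$, and both partial derivatives are $O(\varepsilon)$ along the way. The change is thus $O(\delta\varepsilon^2)=O(\delta\Delta)$.

For large $n$, it follows that

$$\mathbb P\Big(\bar c\le1-\alpha-\varepsilon-\frac{\delta\varepsilon}2\Big)\ge\sum_{l=1}^N\mathbb P(\mathcal E_l)\ge\frac N2e^{-(1+C\delta)n\Delta}\ge\frac14e^{-m\Delta-C\delta n\Delta}.$$

Apply Proposition 3 with $\gamma$ smaller than both $\delta\varepsilon/2$ and half of the last expression. The resulting ridge instance satisfies

$$\mathbb P(\bar c\le1-\alpha-\varepsilon)\ge\tfrac18e^{-m\Delta-C\delta n\Delta}.$$

Take logarithms, divide by $m\Delta$, let $n\to\infty$, and then let $\delta\downarrow0$. ∎

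## References

Bayle, P., A. Bayle, L. Janson, and L. Mackey (2020). Cross-validation confidence intervals for test error. In *Advances in Neural Information Processing Systems*, Volume 33.

Bian, M. and R. F. Barber (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics 17*, 2044–2066.

Blum, A., A. Kalai, and J. Langford (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *Proceedings of the Twelfth Annual Conference on Computational Learning Theory*, pp. 203–208.

Duttweiler, D. L. (1973). The mean-square error of Bahadur's order-statistic approximation. *The Annals of Statistics 1*, 446–453.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. *The Annals of Statistics 9*, 586–596.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics 19*, 293–325.

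Kale, S., R. Kumar, and S. Vassilvitskii (2011). Cross-validation and mean-square stability. In *Innovations in Computer Science*, pp. 487–495.

Le Bars, B. and P. Humbert (2025). On volume minimization in conformal regression. *arXiv preprint arXiv:2502.09985*.

Lei, J., M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association 113*, 1094–1111.

Liang, R. and R. F. Barber (2025). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. *The Annals of Statistics 53*.

Madiman, M. and A. Barron (2007). Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory 53*, 2317–2329.

Nachum, I., R. Urbanke, and T. Weinberger (2025). The structure of cross-validation error: Stability, covariance, and minimax limits. *arXiv preprint*.

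Nadeau, C. and Y. Bengio (2003). Inference for the generalization error. *Machine Learning 52*, 239–281.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. In *Proceedings of the Asian Conference on Machine Learning*, pp. 475–490.

Vovk, V., A. Gammerman, and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.

Wu, J., P. Shang, Y. Tang, L. Kong, B. Jiang, and L. Kong (in press). Efficient prediction intervals via debiased conformal threshold ridge regression. *Statistica Sinica*. doi:10.5705/ss.202025.0383.
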